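# Mean-Field Social Optimization with Heterogeneous Input Delays: A Criterion for Asymptotically Optimal Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ cooperating agents on a horizon $[0,T]$, with a state delay and individual input delays $\theta_1,\dots,\theta_N$ in a fixed interval $[\theta_-,\theta_+]\subset(0,T)$. The control set is compact, the initial state is deterministic, and the dynamics are Lipschitz with bounded agent-dependent parameters. Averages of states and controls may enter both the drift and a degenerate diffusion. No convexity is assumed. We prove that decentralized strategies are asymptotically socially optimal for every model of this class if and only if a Gaussian width of the arithmetic progressions with differences $\theta_i$ tends to zero. This holds when there are $o(N)$ distinct delays. When $T\le2\theta_-$, it holds exactly when the largest family of delays with distinct subset sums has size $o(N)$. For i.i.d. delays it holds exactly when their law is purely atomic. For every other law, a linear-quadratic model with four control values has a social optimum that stays strictly below both the decentralized optimum and the McKean–Vlasov value.

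## 1 Introduction

This section fixes the notation, explains the origin of the question, and states the problem and the results.

### 1.1 Notation

Fix $0<\theta_-<\theta_+<T$ and put $\ell=\lceil T/\theta_-\rceil$. Let $W=(W_1,\dots,W_N)$ be independent Brownian motions of a common finite dimension on their canonical space $(\Omega,\mathcal F,\mathbb P)$. The augmented filtrations of $W$ and $W_i$ are $\mathcal F_t$ and $\mathcal F^i_t$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. The variables $\xi_1,\dots,\xi_N$ are independent standard Gaussians. Constants $c,C>0$ may depend on $T$, $\theta_\pm$ and the model. They never depend on $N$, the delays $\theta_i$, the parameters $\gamma_i$, the strategies, or the approximation parameters introduced below.

### 1.2 Motivation

The central assertion of mean-field (MF) social optimization is that agents who observe only their own noise can do asymptotically as well as a planner who observes everything. Huang, Caines and Malhamé [8] proved this for linear-quadratic (LQ) models. See [9] for a loss of order $1/N$ and [10] for heterogeneous convex problems.

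Without convexity, the limit theory is due to Lacker [12] and Djete, Possamaï and Tan [6]. Rates are known in Markovian settings [4, 14] and path-dependent ones [19], and finitely many clusters of agents are treated in [2]. Djete [5] allows interaction through the controls when the diffusion is uniformly elliptic.

Nie, Wang and Wu [15] pose a nonlinear social optimization problem with delayed states, delayed controls and delayed averages of both. They solve an LQ case with finitely many types, using smallness conditions to solve the consistency system. They keep the state and the averages out of the diffusion, because the required backward estimates are unavailable [15, Remark 1.2]. All their agents have the same delays.

Two questions remain. Does the assertion hold for the nonlinear delayed model? Does it survive when each agent has its own input delay? To our knowledge, the works above answer neither.

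The second question has an unexpected obstruction. Suppose the $\theta_i$ are rationally independent. By Kronecker's theorem, the planner can choose one frequency $\lambda$ for which the phases $\lambda\theta_i$ approximate any prescribed values. A single oscillation of the average control then acts on each agent in a way tailored to that agent's private noise. The law of large numbers does not remove this effect.

Oscillating delayed controls are familiar from deterministic relaxation theory [17], and Kronecker's theorem from the stability of difference equations [1]. We show that a generalized form of this resonance is the only obstruction to decentralization.

### 1.3 Problem formulation

Agent $\mathcal A_i$ has an input delay $\theta_i\in[\theta_-,\theta_+]$, a deterministic Borel parameter $\gamma_i:[0,T]\to[-1,1]^{d_\gamma}$, and a control $u_i$ with values in a nonempty compact set $U\subset\mathbb R^d$. For a fixed $\delta\ge0$, define
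$$\zeta_i(t)=\big(\gamma_i(t),X_i(t),X_i(t-\delta),u_i(t),u_i(t-\theta_i)\big),\qquad \mu(t)=\frac1N\sum_{j=1}^N\phi(\zeta_j(t))\in\mathbb R^{d_\mu},$$
and $\Xi_i(t)=(\zeta_i(t),\mu(t),\mu(t-\theta_i))$. The states $X_i\in\mathbb R^n$ satisfy
$$dX_i(t)=b(\Xi_i(t))\,dt+\sigma(\Xi_i(t))\,dW_i(t).\tag{1.1}$$
Here $X_i=x_0$ is deterministic for $t\le0$, and $u_i=0$, $\mu=0$ for $t<0$. The social cost per agent is
$$\mathcal J(u)=\frac1N\sum_{i=1}^N\mathbb E\Big[\int_0^TL(\Xi_i(t))\,dt+\Phi(X_i(T))\Big].\tag{1.2}$$

A *model* is a tuple $(U,x_0,\delta,b,\sigma,\phi,L,\Phi)$. We use two assumptions. The second is stronger and is needed only for rates.

**(A1)** The functions $b,\sigma,\phi,L,\Phi$ are locally Lipschitz. Let $y$ denote their arguments other than $\gamma$. Uniformly in $\gamma$, the functions $b,\sigma,\phi$ are Lipschitz in $y$, and the increments of $L,\Phi$ are at most $C(1+|y|+|y'|)|y-y'|$.

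**(A2)** The functions $b,\sigma,\phi,L,\Phi$ are bounded and Lipschitz.

Under (A1), equation (1.1) has a unique solution for every progressively measurable $u$.

**Problem 1.** Minimize (1.2). Let $V_N^c$ be the infimum over *centralized* strategies, in which each $u_i$ is $\mathcal F_t$-progressive. Let $V_N^d$ be the infimum over *decentralized* strategies, in which each $u_i$ is $\mathcal F^i_t$-progressive. In both cases all delays and parameters are known to everyone.

**Definition 1.1.** Put $\Delta_N(\theta,\gamma)=V_N^d-V_N^c$. A sequence $\theta^N\in[\theta_-,\theta_+]^N$ is *decentralizable* if $\sup_\gamma\Delta_N(\theta^N,\gamma)\to0$ for every model satisfying (A1).

**Definition 1.2.** Let $g_1,\dots,g_N$ and $f_0,\dots,f_{\ell-1}$ range over Borel functions with values in $[-1,1]$, with $f_l=1$ on $[T,\infty)$. The *width* $w(\theta)$ is defined by
$$\Psi_i(g,f)=\int_0^{\theta_i}g_i(t)\prod_{l=0}^{\ell-1}f_l(t+l\theta_i)\,dt,\qquad w(\theta)=\sup_g\frac1N\,\mathbb E\sup_f\sum_{i=1}^N\xi_i\Psi_i(g,f).$$

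Clearly $w\le\theta_+$. Taking $g_i=1_{[0,\theta_-)}$, $f_0=\pm1$ on $[0,T)$ and the other $f_l=1$ shows that $w\ge cN^{-1/2}$. Similar widths occur in the study of locally decodable codes and of progressions with random differences [3].

Let $K$ be the number of distinct delays. A set $A$ of agents is *dissociated* if the sums $\sum_{i\in A'}\theta_i$, $A'\subset A$, are all different. Let $q$ be the largest size of such a set.

**Remark 1.1.** The choice $\phi(\zeta(t))=(X(t),X(t-\delta),u(t))$ gives the averages used in [15]. The parameters $\gamma_i$ can carry time, bounded measurable coefficients, types and bounded initial segments. Our controls are bounded and our rate exponent is small, so the LQ estimate of [15] is not a special case of ours.

The proof of sufficiency has three steps.

- We freeze the realized mean field and enforce consistency by a multiplier.
- Each agent privately simulates the centralized system, conditioned on samples of that mean field, and copies its own simulated controls.
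- We bound the bias caused by this conditioning in terms of $K$ and of $w$.

The contributions are the following.

1. A sequence of delays is decentralizable if and only if $w\to0$. Under (A2), we also have $\Delta_N\le C(K/N)^\kappa$ for an explicit $\kappa>0$ (Theorem 3.2). The case $K=1$ covers the nonlinear dynamics of [15] under (A1) with compact controls, including state and averages in the diffusion.
2. If the distinct delays are rationally independent, the criterion is $K=o(N)$. If $T\le2\theta_-$, it is $q=o(N)$. The latter condition is not sufficient when $T>2\theta_+$ (Theorem 4.1).
3. For i.i.d. delays, the McKean–Vlasov limit is valid for all models satisfying (A1) if and only if the law of the delay is purely atomic (Theorem 5.2).

Section 2 constructs the decentralized strategies and Section 3 proves the criterion. Section 4 estimates the width, and Section 5 treats the MF limit. Section 6 concludes. Three lemmas are proved in the Appendix.

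## 2 Auxiliary delayed control problem for $\mathcal A_i$

In this section (A2) holds, and $\Lambda\ge1$ bounds the five functions and their Lipschitz constants.

### 2.1 Frozen mean field and consistency

A *randomized strategy* of $\mathcal A_i$ is adapted to $W_i$ and a private seed. The seeds are independent of each other and of $W$. Conditioning on them gives $\mathcal J(v)\ge V_N^d$ for every randomized profile $v$.

Let $m$ be a deterministic Borel function with $|m|\le\Lambda$ that vanishes at negative times. Replace $\mu$ by $m$ in the dynamics and cost of $\mathcal A_i$. Denote the resulting objects by $X_i^m$, $\zeta_i^m$ and $\mathcal J_i^m(v_i)$, and put $\bar m_i(t)=\mathbb E\phi(\zeta_i^m(t))$.

**Lemma 2.1.** *Every randomized profile $v$ satisfies*
$$\Big|\mathcal J(v)-\frac1N\sum_i\mathcal J_i^m(v_i)\Big|\le C\Big\|\frac1N\sum_i\bar m_i-m\Big\|_2+\frac C{\sqrt N}.$$

The proof is in Appendix A. Fix $R\ge1$. A *multiplier* is a Borel function $p:[0,T]\to\mathbb R^{d_\mu}$ with $|p|\le1$.

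**Problem 2.** Minimize $\mathcal J_i^m(v_i)+R\int_0^Tp\cdot\bar m_i\,dt$ over randomized strategies $v_i$. Call the value $V_i(m,p)$.

**Lemma 2.2.** *Let $u$ be a centralized strategy with mean field $\mu$. There is a random multiplier $p$, taking countably many values and not necessarily adapted, such that*
$$V_N^d-\mathcal J(u)\le\frac1N\sum_i\mathbb E\big[V_i(\mu,p)-\mathcal C_i\big]+\frac CR+\frac C{\sqrt N},\tag{2.1}$$
*where $\mathcal C_i=\int_0^T[L(\Xi_i)+R\,p\cdot\phi(\zeta_i)]\,dt+\Phi(X_i(T))$.*

*Proof.* Fix $m$. As $v$ varies, the pairs
$$(a,y)=\Big(\frac1N\sum_i\mathcal J_i^m(v_i),\ \frac1N\sum_i\bar m_i-m\Big)$$
form a convex set, because each agent can toss a coin to choose between two strategies. Since $|y|\le2\Lambda$, we have $C\|y\|_2\le R\|y\|_1+C'/R$. Lemma 2.1 therefore gives
$$V_N^d\le\inf_{(a,y)}\max_p\Big[a+R\int_0^Tp\cdot y\,dt\Big]+\frac CR+\frac C{\sqrt N}.$$
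The multipliers form a weakly compact convex subset of $L^2$. By the minimax theorem, the first term equals
$$\max_p\Big[\frac1N\sum_iV_i(m,p)-R\int_0^Tp\cdot m\,dt\Big].$$

By Gronwall's inequality, this bracket is Lipschitz in $(m,p)\in L^2\times L^2$. For $m=\mu(\cdot,\omega)$, let $p(\cdot,\omega)$ be the first member of a fixed dense sequence of multipliers that comes within $1/R$ of the maximum. This choice is measurable. Take expectations and use
$$\mathcal J(u)=\frac1N\sum_i\mathbb E\,\mathcal C_i-R\,\mathbb E\int_0^Tp\cdot\mu\,dt.\qquad\blacksquare$$

### 2.2 Decentralized strategy

Fix $u$ and $p$ as in Lemma 2.2. For $t\ge T$, set $\gamma_i,\mu,p$ equal to zero and $u_i$ equal to a fixed point of $U$. Continue $X_i$ by (1.1) up to $T'=\ell\theta_+$. Choose integers $J,r\ge1$ and $\varepsilon,\eta\in(0,1]$ with
$$4\Lambda^2\theta_+\le\eta J.\tag{2.2}$$

**Sampling.** Let $\upsilon=(\upsilon_{j,a})_{j\le J,\,a\le r}$ be i.i.d. uniform variables on $[0,1)$, independent of $W$. From now on $\mathbb E$ also averages over $\upsilon$, unless $\upsilon$ is said to be fixed.

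For agent $i$ put $h=\theta_i/J$, $t_j=jh$ and $I_j=[t_{j-1},t_j)$. Its sample times $\tau_{j,a}\in I_j$, for $j\le\ell J$, are
$$\tau_{j,a}=(j-1+\upsilon_{j,a})h\quad(j\le J),\qquad \tau_{j+J,a}=\tau_{j,a}+\theta_i.$$

Let $[\cdot]$ round each coordinate down to a multiple of $\varepsilon$, and put $z(t)=[(\mu(t),p(t))]$. Define the *pattern* at $t\in[0,\theta_i)$ and the *summary* by
$$P_i(t)=\big([\gamma_i(t+l\theta_i)],\,z(t+l\theta_i)\big)_{0\le l<\ell},\qquad S_i=\big(z(\tau_{j,a})\big)_{j\le\ell J,\ a\le r}.$$
Put $d_*=\ell(d_\gamma+2d_\mu)$. There are at most $B$ patterns, where $B$ is an integer with $3\le B\le C\varepsilon^{-d_*}$. All summaries lie in one set of at most $e^H$ elements, where $H=Jr\log B$. Agents with equal delays have equal summaries.

**Conditioning.** Fix $\upsilon$ and a value $s$ with $\mathbb P(S_i=s)>0$. Put $\mathbb Q=\mathbb P(\cdot\mid S_i=s)$. Föllmer's entropy formula [7] gives a progressive process $\beta$ such that $\bar W=W-\int\beta\,dt$ is a $\mathbb Q$-Brownian motion and
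$$\mathbb E_{\mathbb Q}\int|\beta|^2dt=2\log\frac1{\mathbb P(S_i=s)}.$$
Patching over $s$ gives a process $\beta^{(i)}=(\beta^{(i)}_1,\dots,\beta^{(i)}_N)$ with
$$\sum_{k=1}^N\mathbb E\int_0^{T'}|\beta_k^{(i)}|^2dt\le2H.\tag{2.3}$$
The resulting bias in the state of $\mathcal A_i$ is
$$D_i(t)=\int_0^t\sigma(\Xi_i)\beta^{(i)}_i\,dt',\qquad \mathcal D_i=\mathbb E\sup_{t\le T'}|D_i(t)|^2.$$

**Coupling.** The agent will rearrange its simulated controls inside each $I_j$. This can change the diffusion coefficient by order one, so the simulated and actual states cannot share a Brownian motion. We use the following coupling, based on the idea of the conditionally Gaussian filter [13].

**Lemma 2.3.** *Let $M=\int\sigma_t\,d\bar W_i$ under $\mathbb Q$, with $\sigma_t$ progressive and $|\sigma_t|\le\Lambda$. Let $\tilde\sigma_t$ be a measurable process with $|\tilde\sigma_t|\le\Lambda$ whose restriction to $I_j$ is $\mathcal F_{t_j}$-measurable. Put*
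$$G=\Big\{\max_{j\le\ell J}\Big|\int_0^{t_j}(\tilde\sigma_t\tilde\sigma_t^\top-\sigma_t\sigma_t^\top)\,dt\Big|\le\frac\eta4\Big\}.$$
*On an extension of $\Omega$ there are a probability $\tilde{\mathbb Q}$ with $\Omega$-marginal $\mathbb Q$ and a Brownian motion $\tilde W$ such that:*

*(a) the increments of $\tilde W$ after $t_{j-1}$ are independent of $\mathcal F_{t_j}\vee\sigma(\tilde W_t,\,t\le t_{j-1})$;*

*(b) $\tilde{\mathbb E}\big|\int_0^t\tilde\sigma\,d\tilde W-M_t\big|^2\le C\big(\eta+\mathbb Q(G^c)^{1/2}\big)$ for all $t\le T$.*

The proof is in Appendix B.

**Proposition 2.4.** *For every $i$,*
$$\mathbb E[V_i(\mu,p)-\mathcal C_i]\le CR\big(\varepsilon^2+\eta+J^{-1/2}+(B/r)^{1/2}+\eta^{-1/2}r^{-1/4}+\mathcal D_i\big)^{1/2}.$$

*Proof.* We drop the index $i$ and write $b_t=b(\Xi(t))$ and $\sigma_t=\sigma(\Xi(t))$.

**Step 1: three errors.** The process
$$F_t=\big(b_t,\ \sigma_t\sigma_t^\top,\ R^{-1}L(\Xi(t))+p(t)\cdot\phi(\zeta(t))\big)$$
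is bounded. Let $\mathrm{TV}_j$ be the total variation distance between the law of $P(t)$ for $t$ uniform on $I_j$ and the empirical law of $(P(\tau_{j,a}))_{a\le r}$. Define
$$\mathcal E_1=\sum_{j\le\ell J}\Big|\frac hr\sum_aF_{\tau_{j,a}}-\int_{I_j}F_t\,dt\Big|,\qquad \mathcal E_2=\sup_{\substack{t,t'\le T'\\|t-t'|\le h}}|X(t)-X(t')|,\qquad \mathcal E_3=h\sum_{j\le J}\mathrm{TV}_j.$$
Given $\omega$, the sample times in one interval are i.i.d. and uniform. Variance bounds give $\mathbb E\mathcal E_1\le Cr^{-1/2}$ and $\mathbb E\mathcal E_3\le C(B/r)^{1/2}$. Both variables are bounded by a constant. Summing fourth moments over intervals of length $h$ gives $\mathbb E\mathcal E_2^2\le CJ^{-1/2}$.

**Step 2: the strategy.** Fix $\upsilon$ and an outcome $\omega^*$ whose summary $s$ has positive probability. A star denotes evaluation at $\omega^*$.

For $j\le J$, split $I_j$ into $r$ Borel sets of measure $h/r$, and put $\hat t=\tau_{j,a}$ for $t$ in the $a$th set. Matching equal patterns first, we can arrange that $P^*(\hat t)=P^*(t)$ outside a set of measure $\mathcal E_3^*$. Extend the map to $[-\theta,\ell\theta)$ by
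$$\widehat{t+\theta}=\hat t+\theta.$$
Call $t\in[0,T]$ *good* if its remainder modulo $\theta$ avoids the exceptional set. The other times have measure at most $\ell\mathcal E_3^*$.

Apply Lemma 2.3 with $\mathbb Q=\mathbb P(\cdot\mid S=s)$ and $\tilde\sigma_t=\sigma_{\hat t}$. Then $G\supset\{\mathcal E_1\le\eta/4\}$. Define
$$v(t)=u(\hat t).$$

The pair $(v,\tilde W)$ has the law of a randomized strategy and its Brownian motion. Indeed, on $I_j$ the control is determined by the vector $\mathbf u_j=(u(\tau_{j,a}))_a$. At time $t_{j-1}$, draw $\mathbf u_j$ from its conditional law given $\mathbf u_1,\dots,\mathbf u_{j-1}$ and the past of the Brownian motion. By property (a), this reproduces the joint law. Hence the cost of $v$ in Problem 2 with data $(\mu^*,p^*)$ is at least $V(\mu^*,p^*)$.

**Step 3: comparison.** Let $\tilde X$ and $\tilde\Xi$ be the state and the argument vector in that problem, and put $Y=\tilde X-X$.

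We have $v(t-\theta)=u(\hat t-\theta)$ exactly. Under $\mathbb Q$, the functions $z$ and $z^*$ agree at all sample times. Thus, at good times,
$$|\tilde\Xi(t)-\Xi(\hat t)|+|p^*(t)-p(\hat t)|\le C\big(\varepsilon+\mathcal E_2+|Y(t)|+|Y(t-\delta)|\big).\tag{2.4}$$
Moreover, for $t'\le T$,
$$\begin{aligned}Y(t')={}&\int_0^{t'}\big(b(\tilde\Xi(t))-b_{\hat t}\big)dt+\int_0^{t'}\big(\sigma(\tilde\Xi(t))-\sigma_{\hat t}\big)d\tilde W_t\\&+\int_0^{t'}(b_{\hat t}-b_t)\,dt+\Big(\int_0^{t'}\sigma_{\hat t}\,d\tilde W_t-M_{t'}\Big)-D(t').\end{aligned}$$

By (a), Itô's isometry applies to the second term. We estimate the first two integrands by (2.4) at good times and by a constant elsewhere. The third term is at most $\mathcal E_1+Ch$, and the fourth is controlled by (b). Gronwall's inequality gives $\sup_{t\le T}\tilde{\mathbb E}|Y(t)|^2\le C\mathcal Z$, where
$$\mathcal Z=\varepsilon^2+\eta+\mathcal E_3^*+\mathbb Q(\mathcal E_1>\eta/4)^{1/2}+\mathbb E_{\mathbb Q}\big[\mathcal E_1^2+\mathcal E_2^2+\sup_t|D(t)|^2\big].$$

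Compare the running costs in the same way as the drifts, using (2.4) and the last component of $F$. Since $\Phi$ is Lipschitz, this yields
$$V(\mu^*,p^*)\le\mathbb E_{\mathbb Q}\,\mathcal C+CR\sqrt{\mathcal Z}.$$
Finally, integrate over $(\omega^*,\upsilon)$. The average of $\mathbb Q$ over $\omega^*$ is $\mathbb P$. Step 1 and the inequalities of Jensen and Markov give the claim. $\blacksquare$

## 3 Asymptotic optimality

### 3.1 Estimate of the bias

The bias is the only term through which the arithmetic of the delays enters.

**Lemma 3.1.** *In the setting of Section 2,*
$$\frac1N\sum_i\mathcal D_i\le C\min\Big\{\frac{HK}N,\ e^{2H}w^{1/18}\Big\}.$$

The proof is in Appendix C.

### 3.2 The criterion

**Theorem 3.2.**

*(i) Under (A2), with $\kappa=1/(2d_*+37)$ and $d_*=\ell(d_\gamma+2d_\mu)$,*
$$\Delta_N(\theta,\gamma)\le C\min\Big\{(K/N)^\kappa,\ \big(\log(2+1/w)\big)^{-\kappa}\Big\}.$$

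*(ii) There is a model satisfying (A2), depending only on $\ell$, such that for all $N$ and $\theta$,*
$$\sup_\gamma\Delta_N(\theta,\gamma)\ge c\,w^{3/2}-C/N.$$

*(iii) A sequence $\theta^N$ is decentralizable if and only if $w(\theta^N)\to0$.*

*Proof.* (i) For an integer $R\ge1$ take
$$\varepsilon=R^{-2},\qquad\eta=R^{-4},\qquad J=\lceil4\Lambda^2\theta_+\rceil R^8,\qquad r=BR^{24}.$$
Then (2.2) holds, and the first five terms in Proposition 2.4 sum to at most $CR^{-4}$. Also $H\le CR^\alpha$ with $\alpha=2d_*+33$. Combine (2.1), Proposition 2.4 and Lemma 3.1, and optimize over $u$:
$$\Delta_N\le\frac CR+\frac C{\sqrt N}+CR\min\big\{R^\alpha K/N,\ e^{CR^\alpha}w^{1/18}\big\}^{1/2}.$$

Note that $\kappa=1/(\alpha+4)$. The choice $R=\lceil(N/K)^\kappa\rceil$ gives the first bound. The choice $R=\lceil(\log(2+1/w))^\kappa\rceil$ gives the second, because $\alpha\kappa<1$ and $N^{-1/2}\le Cw$.

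(ii) We build a model in which each agent computes the product in $\Psi_i$ through its own delayed control. Let $u=(u',u'')\in U=[-1,1]^\ell\times[-1,1]$ and $\phi=u'(t)$, so that $\mu=(\mu_0,\dots,\mu_{\ell-1})$. Let $\gamma=(\gamma^1,\gamma^2,\gamma^3,\gamma^4)$ with $\gamma^2\in\mathbb R^\ell$, and let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. Take $n=1$, $x_0=0$, $b=\Phi=0$, $\sigma=\gamma^1$, and
$$L=\big|u''(t)-(\gamma^2\cdot\mu(t))\,\big(u''(t-\theta_i)+\gamma^3\big)\big|-\gamma^4\chi(X(t))\,u''(t).$$
All arguments other than $X$ are bounded, so (A2) holds after a truncation outside their range.

Let $0<t_0\le t_*:=\min(\theta_-,T-\theta_+)$. Choose $g$ achieving at least $w/2$ in Definition 1.2. Then set $g_i=0$ on $[0,t_0)$, which loses at most $t_0$. Put
$$\gamma_i^1=1_{[0,t_0)},\qquad\gamma_i^3=g_i1_{[0,\theta_i)},\qquad\gamma_i^4=1_{[T-\theta_i,T)}.$$
On $[l\theta_i,(l+1)\theta_i)$, let $\gamma_i^2$ be the coordinate vector that selects $\mu_l$.

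Each progression $t,t+\theta_i,\dots$ with $t\in[0,\theta_i)$ has exactly one point in $[T-\theta_i,T)$. At that point $X_i=W_i(t_0)$. By telescoping, the value of $u_i''$ there differs from $g_i(t)\prod_l\mu_l(t+l\theta_i)$ by at most the sum of the absolute-value penalties along the progression. In this product, factors at times $\ge T$ are read as $1$. Thus the realized cost of $\mathcal A_i$ is at least
$$-\chi(W_i(t_0))\,\Psi_i(g,\mu),$$
with equality if its penalties vanish.

For a decentralized profile, $\mu-u_i'/N$ is independent of $W_i$. Substituting it for $\mu$ changes $\Psi_i$ by at most $\ell\theta_+/N$. Since $\chi(W_i(t_0))$ is centered, $V_N^d\ge-\ell\theta_+/N$.

The planner uses the control $0$ until $t_0$. It then picks, from a fixed countable family, an $f$ that nearly maximizes $\sum_iW_i(t_0)\Psi_i(g,f)$. It sets $u_i'=f$ for all $i$ and chooses $u_i''$ so that the penalties vanish. Since $|x-\chi(x)|\le|x|^3$,
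$$V_N^c\le-\sqrt{t_0}\,(w/2-t_0)+Ct_0^{3/2}.$$
Take $t_0=cw$ with $c$ small.

(iii) Necessity follows from (ii). For sufficiency, let the model satisfy (A1). In each of the five functions, replace the argument $y$ by its projection onto the ball of radius $\rho$. The new model satisfies (A2), and the constants controlling increments in $y$ are unchanged.

The fourth moments of the states are bounded uniformly in $\rho,N,i,\theta,\gamma$ and $u$. The projection moves $y$ by at most $|y|^2/\rho$. By Gronwall's inequality, the states change by at most $C/\rho$ in $L^2$, and hence every cost changes by at most $C/\rho$. Apply (i), let $N\to\infty$, and then let $\rho\to\infty$. $\blacksquare$

## 4 Arithmetic conditions on the delays

We use Kronecker's theorem in the following form. If $\alpha_1,\dots,\alpha_k$ are rationally independent, then the points $(\lambda\alpha_1,\dots,\lambda\alpha_k)$, $\lambda\ge1$, are dense modulo any fixed period.

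**Theorem 4.1.**

*(i) We always have $c\,q/N\le w\le C\sqrt{K/N}$. Hence, if the distinct delays are rationally independent, decentralizability is equivalent to $K=o(N)$.*

*(ii) If $T\le2\theta_-$, then $w\le C\sqrt{q/N}\,\log(eN/q)$. Hence decentralizability is equivalent to $q=o(N)$.*

*(iii) If $T>2\theta_+$, there is a sequence with $q=o(N)$ that is not decentralizable.*

*(iv) If all delays lie in $M^{-1}\mathbb Z$ for an integer $M=o(N^{\ell/(\ell-1)})$, then the sequence is decentralizable.*

The role of dissociated sets parallels Pisier's description of Sidon sets [16]. The matrix method in (ii) follows [3], and the sampling argument in (iv) is that of Katz and Trevisan [11].

*Proof.* By Theorem 3.2, it suffices to estimate $w$.

(i) Suppose $N_\vartheta$ agents have delay $\vartheta$. They contribute to $Nw$ at most
$$\sup_g\int_0^\vartheta\mathbb E\Big|\sum_{\theta_i=\vartheta}\xi_ig_i(t)\Big|\,dt\le\theta_+\sqrt{N_\vartheta}.$$
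Summing over $\vartheta$ gives the upper bound.

For the lower bound, let $A$ be dissociated of size $q$. The Riesz product
$$\mathcal R(\lambda)=\prod_{i\in A}\big(1+\operatorname{sgn}(\xi_i)\cos\lambda\theta_i\big)$$
is nonnegative and has mean value $1$ over $\lambda\in\mathbb R$. The expectation $\mathbb E[\xi_i\mathcal R(\lambda)]$ equals $\sqrt{2/\pi}\cos\lambda\theta_i$ for $i\in A$ and $0$ otherwise. Averaging against $\mathcal R$ gives
$$\mathbb E\sup_\lambda\sum_i\xi_i\cos\lambda\theta_i\ge q/\sqrt{2\pi}.$$
Take $g_i=1_{[0,t_*)}$, $f_0=f_1=\cos(\lambda t+\psi)$ on $[0,T)$, and the other $f_l=1$. The average of $\Psi_i$ over $\psi\in[0,2\pi]$ is $\frac{t_*}2\cos\lambda\theta_i$, which gives the lower bound. For rationally independent values, $q=K$.

(ii) We first count the set $\mathcal P$ of subset sums $\theta(A)=\sum_{i\in A}\theta_i$. From a set $A$, repeatedly remove two disjoint nonempty subsets with equal sums, until the remainder $E$ is dissociated. This gives
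$$\theta(A)=\theta(E)+2\theta(A'),\qquad|E|\le q,\quad|A'|\le|A|/2.$$
After $k=\lceil\log_2(N/q)\rceil$ iterations, $\theta(A)=\sum_{j=0}^k2^j\theta(E_j)$ with all $|E_j|\le q$. Therefore
$$\log|\mathcal P|\le Cq\log^2(eN/q).\tag{4.1}$$

Now $\ell=2$. The part of $\Psi_i$ with $t\ge T-\theta_i$ is linear in $f_0$, so these parts contribute at most $\theta_+\sqrt N$ to $Nw$. For the remaining part, set $g_i=0$ outside $[0,T-\theta_i)$ and $f_l=0$ outside $[0,T)$.

Let $\varrho$ be the law of $\theta(A)$ for a uniformly random subset $A$, and let $\varrho_i$ be the law of $\theta(A\setminus\{i\})$. Then $\varrho_i(x)\le2\min\{\varrho(x),\varrho(x+\theta_i)\}$. Define the vectors
$$F_l(t)=\big(\sqrt{\varrho(x)}\,f_l(t+x)\big)_{x\in\mathcal P}.$$
Let $G_i(t)$ be the matrix whose only nonzero entries are
$$G_i(t)_{x,\,x+\theta_i}=\frac{\varrho_i(x)\,g_i(t+x)}{\sqrt{\varrho(x)\varrho(x+\theta_i)}},\qquad\varrho_i(x)>0.$$
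Its operator norm is at most $2$. By translation invariance, the remaining part of $\Psi_i$ equals $\int_{\mathbb R}F_0(t)^\top G_i(t)F_1(t)\,dt$. Also $|F_0(t)||F_1(t)|\le\varrho([-t,T-t))$, and this bound integrates to $T$.

The inequality of Tomczak-Jaegermann [3, Theorem 2.1] states that
$$\mathbb E\Big\|\sum_i\xi_iG_i\Big\|_{\rm op}\le C\sqrt{\log|\mathcal P|}\,\Big(\sum_i\|G_i\|_{\rm op}^2\Big)^{1/2}.$$
Thus $w\le C\sqrt{\log|\mathcal P|/N}$, and (4.1) completes the proof.

(iii) Let $k$ be minimal with $\binom k2\ge N$. Take rationally independent $\alpha_1,\dots,\alpha_k\in[\theta_-/2,\theta_+/2]$. Label the agents by $N$ distinct pairs $a<b$, and put $\theta_{ab}=\alpha_a+\alpha_b$. There are at most $k^k$ subset sums, so $q\le k\log_2k=o(N)$.

Choose $\lambda_a\ge1$ so that, for every $b$, the number $\lambda_a\alpha_b$ is within $\epsilon$ of $1_{a=b}$ modulo $3$. Put $x(t)=(\lfloor\lambda_at\rfloor\bmod3)_a$. Outside a subset of $[0,T]$ of measure at most $Ck\epsilon$,
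$$x(t+l\theta_{ab})=x(t)+l(e_a+e_b)\pmod 3,\qquad l=1,2,$$
where the $e_a$ are coordinate vectors.

Put $s_{ab}=1_{\{\xi_{ab}<0\}}$ and $Q(x)=\sum s_{ab}x_ax_b$, with the sum over the agents. Let $f(t)=\exp(2\pi\mathrm i\,Q(x(t))/3)$. Modulo $3$ we have $Q(x)+Q(x+v)+Q(x+2v)=2Q(v)$. Outside the exceptional set, therefore,
$$\xi_{ab}\operatorname{Re}\big[f(t)f(t+\theta_{ab})f(t+2\theta_{ab})\big]=\xi_{ab}\cos(4\pi s_{ab}/3)\ge|\xi_{ab}|/2.$$
The real part is a sum of four products of real functions bounded by $1$. Take $g_{ab}$ to be the indicator of $[0,\min(\theta_-,T-2\theta_+))$ and let $\epsilon\to0$. This gives $w\ge c$.

(iv) Replacing $M$ by a multiple if necessary, assume $M\ge N$. Write $\Psi_i=\int_0^{1/M}\Sigma_i(t)\,dt$, where $\Sigma_i(t)$ sums the integrand of $\Psi_i$ over the points $t+j/M$ in $[0,\theta_i)$.

Fix $t$. Each $\Sigma_i$ is a multilinear polynomial in the at most $CM$ variables $f_l(t+j/M)$. It has at most $M\theta_+$ monomials, of degree at most $\ell$ and with disjoint variables. In maximizing $\sum_i\xi_i\Sigma_i$ we may take all variables to be $\pm1$.

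Independently keep each variable with probability $\rho$. Divide the kept variables by $\rho$ and replace the others by zero. This gives an unbiased estimate of $\Sigma_i$ with variance at most $CM\rho^{-\ell}$. Clipping it to $[-M\theta_+,M\theta_+]$ does not increase its error.

If $k$ variables are kept, the vector of estimates has at most $2^k$ possible values. Its Gaussian maximum therefore has expectation at most $CM\sqrt{Nk}$. Average over the kept set and integrate in $t$:
$$w\le C(M\rho^\ell)^{-1/2}+C(\rho M/N)^{1/2}.$$
With $\rho=(N/M^2)^{1/(\ell+1)}$, we get $w\le C(M^{\ell-1}/N^\ell)^{1/(2\ell+2)}\to0$. $\blacksquare$

## 5 The mean-field limit

In the McKean–Vlasov problem, a single agent has a random type $(\theta,\gamma)$, a seed and a Brownian motion, all independent. Its control may depend on all three, nonanticipatively in the last. It follows (1.1) with the consistency condition $\mu(t)=\mathbb E\phi(\zeta(t))$. For each control, Picard iteration gives a unique solution. Let $V^{MF}$ be the infimum of its cost.

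**Proposition 5.1.** *Let (A2) hold. Suppose there are countably many types, with probabilities $\pi_k$ and empirical frequencies $\pi_k^N$. Put $\epsilon_N=\sum_k|\pi_k^N-\pi_k|$. Then*
$$|V_N^d-V^{MF}|+|V_N^c-V^{MF}|\le C\big((K/N)^\kappa+\epsilon_N\big).$$
*An $\epsilon$-optimal McKean–Vlasov control, used by all agents with independent seeds, costs at most $V_N^c+\epsilon+C((K/N)^\kappa+\epsilon_N)$.*

*Proof.* A McKean–Vlasov control is a family $(v^k)$ of randomized strategies, one per type. Let $m$ be its mean field, and give each agent the strategy of its type. The two averages in Lemma 2.1 differ from the McKean–Vlasov cost and from $m$ only by having weights $\pi_k^N$ in place of $\pi_k$. So the $N$-agent cost and the McKean–Vlasov cost differ by at most $C(N^{-1/2}+\epsilon_N)$.

Conversely, take a decentralized profile. Let $v^k$ choose uniformly among the strategies of its type-$k$ agents, and let $v^k$ be arbitrary if there are none. With $m$ the mean field of $(v^k)$, the same two averages appear, and the same bound holds. Now apply Theorem 3.2(i). $\blacksquare$

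**Theorem 5.2.** *Let $\theta_1,\theta_2,\dots$ be i.i.d. with law $\nu$ on $[\theta_-,\theta_+]$, drawn in advance and known to all agents. Let the agents share one parameter $\gamma$.*

*(i) If $\nu$ is purely atomic, then almost surely the delays are decentralizable, and $V_N^c,V_N^d\to V^{MF}$ for every $\gamma$ and every model satisfying (A1).*

*(ii) Otherwise, there are a parameter $\gamma$ and a model with linear dynamics, convex quadratic cost and a four-point control set such that, almost surely,*
$$\limsup_NV_N^c<\min\big\{\liminf_NV_N^d,\ V^{MF}\big\}.$$

*Proof.* (i) By the strong law and Scheffé's lemma, $\epsilon_N\to0$. For every $k$, the number $K$ is at most $k$ plus the number of delays outside the first $k$ atoms. Hence $K/N\to0$. Apply Theorem 4.1(i) and Proposition 5.1. The truncation used for Theorem 3.2(iii) applies equally to $V^{MF}$ and extends the convergence to (A1).

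(ii) Let $\alpha>0$ be the mass of the nonatomic part of $\nu$. Fix $0<t_0<\min(T-\theta_+,2\alpha^2/\pi)$ and put $t_1=t_0+\theta_+$. Take
$$U=\{u\in\{\pm1\}^3:u^3=u^1u^2\},\qquad\mu=\frac1N\sum_ju_j^1,\qquad dX_i=1_{[0,t_0)}\,dW_i,\quad X_i(0)=0.$$
The cost of $\mathcal A_i$ is
$$\mathbb E\int_{t_1}^T\Big(|u_i^1(t)-\mu(t)|^2+|u_i^2(t)-\mu(t-\theta_i)|^2+|u_i^3(t)-X_i(t)|^2\Big)dt.\tag{5.1}$$

Write $x=W_i(t_0)$, and let $d_1,d_2$ be the first two absolute values in (5.1). Then $|u_i^3-\mu(t)\mu(t-\theta_i)|\le d_1+d_2$ and $d_k^2-2|x|d_k\ge-x^2$. The integrand is therefore at least
$$1-x^2-2x\,\mu(t)\mu(t-\theta_i).$$
For a decentralized profile, $\mu-u_i^1/N$ is independent of $x$, so the last term has expectation $O(1/N)$. In the McKean–Vlasov problem its expectation is zero. Hence
$$\min\{\liminf_NV_N^d,\ V^{MF}\}\ge(T-t_1)(1-t_0).$$

Let $I$ be the set of agents whose delays are not atoms of $\nu$. Almost surely $|I|/N\to\alpha$. The rational span of the atoms is countable, so almost surely no nontrivial integer combination of $(\theta_i)_{i\in I}$ lies in it.

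Put $s_i=\operatorname{sgn}W_i(t_0)$ for $i\in I$ and $s_i=1$ otherwise. Apply Kronecker's theorem to $(\theta_i)_{i\in I}$ together with a $\mathbb Z$-basis of the group generated by the other delays. At time $t_0$, the planner can thus choose $\lambda\ge1$ with every $e^{\mathrm i\lambda\theta_i}$ as close to $s_i$ as desired. From then on it uses
$$u_i^1(t)=\operatorname{sgn}\cos\lambda t,\qquad u_i^2=s_iu_i^1,\qquad u_i^3=s_i.$$
On $[t_1,T]$ we then have $d_1=0$, and $d_2=0$ outside a set of arbitrarily small measure. Consequently,
$$\limsup_NV_N^c\le(T-t_1)\big(1+t_0-2\alpha\sqrt{2t_0/\pi}\big)<(T-t_1)(1-t_0).\qquad\blacksquare$$

**Remark 5.1.** By Itô's isometry, (5.1) equals $\mathbb E|Y_i(T)|^2$, where $Y_i$ is a stochastic integral over $[t_1,T]$ of the three differences. So the failure also occurs when the mean field enters only a linear diffusion coefficient, the place from which it is excluded in [15]. The only nonconvex ingredient is $U$.

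**Remark 5.2.** Take i.i.d. uniform delays and round each to a nearest point of $N^{-1}\mathbb Z\cap[\theta_-,\theta_+]$. By Theorem 4.1(iv), the rounded delays are decentralizable, whereas the original ones almost surely are not. The limiting distribution of the delays therefore does not decide whether decentralization is asymptotically optimal.

## 6 Conclusion

For Lipschitz delayed teams with compact control sets, the width $w$ determines whether decentralization is asymptotically optimal for all models. A common delay, finitely many delays and delays on a grid of mesh $1/N$ cause no obstruction. Independent, continuously distributed delays can cause a loss of order one.

The upper and lower bounds in Theorem 3.2 are far apart, and we do not claim that $\kappa$ is sharp. The counterexamples use controls that switch very fast. Two natural next problems are to find the sharp rate and to identify the limit of $V_N^c$ for nonatomic delay laws.

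## 7 Appendix

**Appendix A. Proof of Lemma 2.1.**

Put $\bar m=\frac1N\sum_i\bar m_i$ and $y(t)=\frac1N\sum_i\mathbb E\sup_{s\le t}|X_i(s)-X_i^m(s)|^2$. The variables $\phi(\zeta_i^m(t))$ are bounded and independent, so
$$\mathbb E|\mu(t)-m(t)|^2\le C\big(y(t)+N^{-1}+|\bar m(t)-m(t)|^2\big).$$
By the Burkholder–Davis–Gundy inequality and a time shift in the delayed terms,
$$y(t)\le C\int_0^t\big(y(s)+\mathbb E|\mu(s)-m(s)|^2\big)ds.$$
Gronwall's inequality gives $y(T)+\mathbb E\|\mu-m\|_2^2\le C(N^{-1}+\|\bar m-m\|_2^2)$. The claim follows because $L$ and $\Phi$ are Lipschitz. $\blacksquare$

**Appendix B. Proof of Lemma 2.3.**

Let $\mathbb Q_0$ be the product measure under which $\omega\sim\mathbb Q$, a Brownian motion $\tilde W$ and $Y_0\sim\mathcal N(0,\eta I)$ are independent. Put $Y_j=Y_0+\int_0^{t_j}\tilde\sigma\,d\tilde W$ and
$$\Gamma_j(t)=\eta I+\int_0^{t_{j-1}}\tilde\sigma_s\tilde\sigma_s^\top ds-\int_0^t\sigma_s\sigma_s^\top ds,\qquad t\in[t_{j-1},t_j].$$
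Let $G_j$ be the event that $|\Gamma_k(t_{k-1})-\eta I|\le\eta/4$ for all $k\le j$. Then $G_j\in\mathcal F_{t_{j-1}}$ and $G\subset G_j$. By (2.2), we have $\frac\eta2I\le\Gamma_j(t)\le2\eta I$ on $G_j$.

Let $\varphi(\Gamma,\cdot)$ be the density of $\mathcal N(0,\Gamma)$. It satisfies $\partial_\Gamma\varphi=\frac12\nabla^2\varphi$. By Itô's formula, for each $y$ the process $1_{G_j}\varphi(\Gamma_j(t),y-M_t)$ is a bounded martingale on $[t_{j-1},t_j]$. Define
$$\rho_j=\frac{\varphi(\Gamma_j(t_j),\,Y_{j-1}-M_{t_j})}{\varphi(\Gamma_j(t_{j-1}),\,Y_{j-1}-M_{t_{j-1}})}\ \text{ on }G_j,\qquad\rho_j=1\ \text{ off }G_j.$$
Then $\rho_1\cdots\rho_j$ is a $\mathbb Q_0$-martingale for the filtration $\mathcal F_{t_j}\vee\sigma(Y_0,\tilde W)$. Set $d\tilde{\mathbb Q}=\rho_1\cdots\rho_{\ell J}\,d\mathbb Q_0$. The density $\rho_1\cdots\rho_j$ does not involve the increments of $\tilde W$ after $t_{j-1}$. This proves (a). The law of $(Y_0,\tilde W)$ is unchanged.

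We claim that
$$f\mapsto\mathbb E_0[\rho_1\cdots\rho_j\,f(Y_{j-1})\mid\omega]$$
is a probability measure, equal to $\mathcal N(M_{t_j},\Gamma_j(t_j))$ on $G_j$. For $j=1$ this follows from the definition of $\rho_1$.

Suppose it holds for $j$. Passing from $Y_{j-1}$ to $Y_j$ convolves the measure with $\mathcal N(0,\int_{I_j}\tilde\sigma\tilde\sigma^\top dt)$. On $G_{j+1}$ the result is $\mathcal N(M_{t_j},\Gamma_{j+1}(t_j))$. Multiplication by $\rho_{j+1}$ turns this into $\mathcal N(M_{t_{j+1}},\Gamma_{j+1}(t_{j+1}))$. Off $G_{j+1}$ the total mass remains one. This proves the claim.

Hence the $\Omega$-marginal of $\tilde{\mathbb Q}$ is $\mathbb Q$, and
$$\tilde{\mathbb E}\big[|Y_{j-1}-M_{t_j}|^21_{G_j}\big]\le2n\eta.$$
The variable $Y_0$, and the increments of both stochastic integrals within one interval, have second moments at most $C\eta$. So the part of the expectation in (b) on $G$ is at most $C\eta$. Both integrals have bounded fourth moments, and the Cauchy–Schwarz inequality bounds the part on $G^c$. $\blacksquare$

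**Appendix C. Proof of Lemma 3.1.**

Agents with the same delay have the same $\beta^{(i)}$. By (2.3), the sum of their $\mathcal D_i$ is at most $CH$. This proves the first bound. The second takes four steps.

**Step 1: reduction to conditional means.** Put $Z_i=\int\sigma(\Xi_i)\,dW_i$. For fixed $\upsilon$, the process $Z_i-D_i$ is a martingale for $\mathcal H_t=\mathcal F_t\vee\sigma(S_i)$. Both $Z_i$ and $Z_i-D_i$ have bounded quadratic variation, so $\mathbb E\sup|D_i|^4\le C$.

Divide $[0,T']$ into $n_1$ equal cells $[a_{k-1},a_k]$, and let $\Delta_k$ denote the increment over the $k$th cell. Put
$$d_{i,k}=\mathbb E[\Delta_kD_i\mid\mathcal H_{a_{k-1}}]=\mathbb E[\Delta_kZ_i\mid\mathcal H_{a_{k-1}}].$$
By the Cauchy–Schwarz inequality and (2.3), the squared oscillations of $D_i$ on the cells have total expectation at most $CH/n_1$. Doob's inequality, applied to the partial sums of $\Delta_kD_i-d_{i,k}$, gives
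$$\mathbb E\sup|D_i|\le C\sqrt{H/n_1}+\sum_k\mathbb E|d_{i,k}|=C\sqrt{H/n_1}+\sum_{k,s}\mathbb E|e_{i,k,s}|.\tag{C.1}$$
Here $s$ runs over the possible summaries, and $e_{i,k,s}=\mathbb E[\Delta_kZ_i\,1_{\{S_i=s\}}\mid\mathcal F_{a_{k-1}}]$ for fixed $\upsilon$.

**Step 2: two copies.** Fix $k$ and $s$. Let $\omega,\omega'$ be copies of $W$ that agree until $a_{k-1}$ and have independent increments afterwards. Put $\chi_i=\Delta_kZ_i(\omega)\cdot\Delta_kZ_i(\omega')$. Then
$$\mathbb E|e_{i,k,s}|^2=\mathbb E\big[\chi_i\,1_{\{S_i(\omega)=S_i(\omega')=s\}}\big]=\mathbb E\Big[\chi_i\prod_{j\le J,\,a\le r}y_i^{j,a}\Big].$$
The second equality integrates out the independent variables $\upsilon_{j,a}$, with
$$y_i^{j,a}=\frac J{\theta_i}\int_{I_j}F_i^{j,a}(t,\omega)F_i^{j,a}(t,\omega')\,dt,\qquad F_i^{j,a}(t,\omega)=\prod_{l<\ell}1_{\{z(t+l\theta_i,\omega)=s_{j+lJ,a}\}}.$$

**Step 3: the width.** Fix $\omega'$. Define
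$$g_i=\frac{\theta_-}{\theta_i}1_{I_j}F_i^{j,a}(\cdot,\omega'),\qquad f_l=1_{\{z(\cdot,\omega)=s_{j+lJ,a}\}}\ \text{ on }[0,T).$$
The indicator factors at times $\ge T$ are deterministic and already appear in $g_i$. Thus $y_i^{j,a}=(J/\theta_-)\Psi_i(g,f)$. As $\omega$ varies, the vector $y^{j,a}$ stays in a set $\mathcal Y^{j,a}\subset[0,1]^N$ with
$$\mathbb E\sup_{y\in\mathcal Y^{j,a}}\xi\cdot y\le CJNw.$$

Sudakov's inequality [18, Section 7.4] says that a bounded set $\mathcal Y$ contains a Euclidean $\epsilon$-net of log-cardinality at most $C(\mathbb E\sup_{y\in\mathcal Y}\xi\cdot y)^2/\epsilon^2$. For $\rho>0$, apply it to each of the $Jr$ sets with $\epsilon=\rho\sqrt N/(Jr)$. The coordinatewise products then have a $\rho\sqrt N$-net in $[0,1]^N$ of log-cardinality at most $CN(Jr)^6w^2/\rho^2$.

Put $v^2=\frac1N\sum_i|\Delta_kZ_i(\omega')|^2$. Given $\omega'$, for each point $y$ of the net, the sum $\sum_iy_i\chi_i$ is the terminal value of a continuous martingale started at zero. Its quadratic variation is at most $CNv^2$, because the $W_i$ are independent. It is therefore sub-Gaussian.

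The expected maximum over the net is thus at most $CvN(Jr)^3w/\rho$. By the Cauchy–Schwarz inequality, the approximation error contributes at most $CvN\rho$. Optimize over $\rho$ and use $\mathbb Ev\le C$:
$$\frac1N\sum_i\mathbb E|e_{i,k,s}|^2\le C(Jr)^{3/2}w^{1/2}.$$

**Step 4: summation.** There are at most $n_1e^H$ pairs $(k,s)$, and $Jr\le H$. Hence (C.1) gives
$$\frac1N\sum_i\mathbb E\sup|D_i|\le C\big(\sqrt{H/n_1}+n_1He^Hw^{1/4}\big).$$
With $n_1=\lceil w^{-1/6}\rceil$, the right side is at most $Ce^{2H}w^{1/12}$. By Hölder's inequality and the fourth-moment bound, $\mathcal D_i\le C(\mathbb E\sup|D_i|)^{2/3}$. Averaging over $i$ proves the lemma. $\blacksquare$
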